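# Well-Conditioned Central Paths of Semidefinite Programs Are Spatially Local in Two Dimensions but Not in Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study semidefinite programs on a finite graph whose coefficients are banded and uniformly bounded, and whose unknown is a full operator, such as a Lyapunov matrix. Motee and Jadbabaie suggested that such programs might share the spatial locality of quadratic programs. We decide this on lattices for well-conditioned points of the central path, meaning that the point, the inverse of its slack and a left inverse of the constraint map are bounded. On every graph of at most quadratic volume growth, these points decay exponentially away from the diagonal, with constants independent of the network size. No symmetry or weak coupling is required, and for norm-bounded programs with soft constraints the conditioning is automatic. On the three-dimensional lattice the statement is false. We construct uniformly well-conditioned programs whose analytic center has norm one and lies at distance one from every operator with bandwidth a small fixed fraction of the diameter. Truncating the center at that radius destroys feasibility.

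## I. INTRODUCTION

A basic question in the control of large networks is whether a centralized design is already local. If it is, distant couplings can be discarded after the design, and no structural constraint has to be imposed during it.

This is well understood for linear equations and linear quadratic control. Inverses of well-conditioned banded matrices decay exponentially [6], and related results hold for other kinds of decay [7]. Decay of optimal feedback gains was studied in [2] for spatially invariant systems and in [3]–[5] for heterogeneous ones.

In [1], Motee and Jadbabaie turned to constrained quadratic programming and studied the decay of the affine pieces of the solution map. They closed by suggesting that large-scale semidefinite programs (SDPs) might behave similarly. In [8], locality was established for network flow problems on expanders. In [9], exponential decay of sensitivity was proved for uniformly regular nonlinear programs on any graph. In [10], off-diagonal decay was obtained for a particular nonlinear matrix equation, the matrix Dyson equation.

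These results do not cover the SDPs of robust control. Their unknown has an entry for every pair of nodes, and the semidefinite constraint couples all of these entries. The Hessian of the logarithmic barrier is built from the inverse slack. To apply [6] or [9] to it, one would already have to know that the solution is local.

In this paper, we show that the answer depends on the dimension of the network. Both results concern programs with banded, uniformly bounded data, at central points that are well conditioned in the sense of Definition 2.

- On graphs of at most quadratic growth, the primal and dual central points decay exponentially, uniformly in the size of the graph (Theorem 1). Truncation at a constant radius preserves feasibility and cost.
- On boxes of $\mathbb Z^d$ with $d\ge3$, no uniform decay estimate in operator norm holds, however slow (Theorem 2).

To our knowledge, neither result was known. They parallel the regularity theory of elliptic systems, where minimizers of smooth uniformly convex integrals are smooth in two dimensions [14] and can be singular in three [15].

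Several techniques are borrowed. Lemma 1 is a Schatten-class version of Meyers' higher integrability argument [13]. Lemma 2 uses the random partition of [17], analyzed as in [18], and a random-sign device similar to one in [19]. Lemma 3 uses polynomial approximation of inverses [6] and exponential conjugation [16]. The counterexample uses canonical paths [20], and its basic loss factor is the one known for resistive frequency multipliers [22].

Section II fixes notation and Section III states the problem. Section IV develops the estimates, and Section V describes two classes of examples. The main results are in Section VI. The counterexample is constructed in the Appendix.

## II. PRELIMINARIES

Let $\mathbb G$ be a finite connected graph with distance $\operatorname{dis}$ and closed balls $\mathbb B(a,r)$. It has *growth* $(V,\nu)$, where $V,\nu\ge1$, if
$$|\mathbb B(a,r)|\le Vr^\nu\qquad\text{for all } a\in\mathbb G,\ r\ge1.$$
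Connected subgraphs of $\mathbb Z^2$ have growth $(5,2)$.

Operators act between spaces of the form $\bigoplus_{a\in\mathbb G}\mathbb C^{n_a}$, where $n_a=0$ is allowed. An operator $T$ is *$r$-banded* if its blocks satisfy $T_{ab}=0$ whenever $\operatorname{dis}(a,b)>r$. The *truncation* $T^{[r]}$ is obtained by setting these blocks to zero. Functions on $\mathbb G$ act by multiplication, and $[\varphi,T]=\varphi T-T\varphi$.

We write $\|\cdot\|=\|\cdot\|_\infty$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $\langle S,T\rangle=\operatorname{tr}(S^*T)$. We use three standard facts.

1. (Schur test.) If all row sums and column sums of $(\|T_{ab}\|)$ are at most $s$, then $\|T\|\le s$.
2. We have $\|STU\|_p\le\|S\|\,\|T\|_p\|U\|$ and $\|T\|\le\|T\|_p\le(\operatorname{rank}T)^{1/p}\|T\|$.
3. (Interpolation [21].) For a complex-linear map $\mathcal T$ on matrices and $p\ge2$,
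$$\|\mathcal T\|_{p\to p}\le\|\mathcal T\|_{2\to2}^{2/p}\,\|\mathcal T\|_{\infty\to\infty}^{1-2/p}.$$

As in [1], [3], spatial decay is measured with a nondecreasing weight $\chi\ge1$:
$$\|T\|_\chi=\max_a\sum_b\|T_{ab}\|\,\chi(\operatorname{dis}(a,b)).$$
For Hermitian $T$, the Schur test gives
$$\|T-T^{[r]}\|\le\|T\|_\chi/\chi(r).\tag{1}$$

## III. PROBLEM SETUP

We consider the problem
$$\inf_{X=X^*}\ \operatorname{tr}(DX)\qquad\text{subject to}\quad L(X):=C+L_0(X)\succeq0,\tag{2}$$
where $C$ and $D$ are Hermitian and
$$L_0(X)=\sum_{j=1}^m\big(A_jXB_j^*+B_jXA_j^*\big).$$
No sparsity is imposed on $X$. The same formula extends $L_0$ to a complex-linear map on all matrices, with adjoint $L_0^\dagger(Z)=\sum_j(A_j^*ZB_j+B_j^*ZA_j)$.

*Definition 1:* Problem (2) is a *local program of size $m$* if all node dimensions are at most $m$, and $C,D,A_j,B_j$ are $m$-banded with norm at most $m$.

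For $\mu>0$, a *central point* is a minimizer of $\operatorname{tr}(DX)-\mu\log\det L(X)$ over $L(X)\succ0$. These points form the path followed by interior-point methods [11]. When $D=0$, the central point is the *analytic center*. A strictly feasible $X$ is central exactly when, for some $Z$,
$$L_0^\dagger(Z)=D/\mu,\qquad L(X)Z=I.\tag{3}$$

*Definition 2:* A central point is *$K$-regular* if
$$\|X\|\le K,\qquad\|Z\|\le K,\qquad\|U\|_2\le K\|L_0(U)\|_2\ \text{ for all }U.$$

These conditions make no reference to distances. They play the role of the bounded inverse in [6] and of uniform regularity in [9].

*Remark 1:* Programs with several unknowns, possibly rectangular, are included. Place the unknowns and their adjoints in blocks of one Hermitian operator $X$, and let $\mathcal P$ delete the unused blocks. Append the constraints $I\pm(X-\mathcal PX)\succeq0$. Their barrier involves only the unused blocks and is minimized when these vanish. The central point is therefore unchanged, and the size and regularity constants stay bounded if the number of unknowns does.

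*Remark 2:* The restriction to $\mu>0$ is necessary. Let $D$ be the adjacency operator of an odd cycle, with constraints $-I\preceq X\preceq I$. The exact optimizer is $-\operatorname{sign}D$. Its Fourier symbol has a jump, so it has no exponential decay uniform in the length of the cycle.

## IV. SPATIAL REGULARITY OF CENTRAL POINTS

In this section $X$ is a $K$-regular central point of a local program of size $m$, on a graph of growth $(V,\nu)$. We put $S=L(X)$ and $W=X\oplus Z$. Unless stated otherwise, $c$ denotes constants depending only on $m,K,V,\nu$.

By the *data* we mean $C$, $D/\mu$, $A_j$, $B_j$, $A_j^*$ and $B_j^*$. All are $m$-banded. By (3), all have norm bounded in terms of $m$ and $K$.

### A. A Commutator Estimate

The Hessian of the barrier is
$$H(U)=L_0^\dagger\big(ZL_0(U)Z\big).$$
It is self-adjoint for $\langle\cdot,\cdot\rangle$. Since $\|S\|\le m+2m^3K$ and $Z\succeq I/\|S\|$, there are $0<h_0<h_1$, depending only on $m$ and $K$, such that
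$$\langle U,H(U)\rangle\ge h_0\|U\|_2^2,\qquad\|H\|_{q\to q}\le h_1\quad(2\le q\le\infty).\tag{4}$$

*Lemma 1:* There is $p>2$, depending only on $m$ and $K$, with the following property. If $\varphi:\mathbb G\to\mathbb C$ is $\epsilon$-Lipschitz and vanishes outside a set $\Omega$, then
$$\|[\varphi,W]\|\le c\,\epsilon\,|\Omega|^{1/p}.$$

*Proof:* By (4) and interpolation,
$$\|\mathrm{id}-H/h_1\|_{p\to p}\le(1-h_0/h_1)^{2/p}\,2^{1-2/p}.$$
Fix $p>2$ for which the right side is less than one. The Neumann series gives $\|H^{-1}\|_{p\to p}\le c$.

Write $\delta T=[\varphi,T]$. If $T$ is one of the data, then $\|\delta T\|\le c\epsilon$ by the Schur test, and $\operatorname{rank}\delta T\le2m|\Omega|$. Hence $\|\delta T\|_p\le c\epsilon|\Omega|^{1/p}$. The Leibniz rule and (3) give
$$\delta S=L_0(\delta X)+E_1,\qquad\delta Z=-Z(\delta S)Z,\qquad L_0^\dagger(\delta Z)=E_2.$$
Here $E_1$ and $E_2$ collect the terms in which $\delta$ falls on the data, so $\|E_i\|_p\le c\epsilon|\Omega|^{1/p}$. It follows that
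$$H(\delta X)=-E_2-L_0^\dagger(ZE_1Z).$$
This bounds $\|\delta X\|_p$, and then $\|\delta Z\|_p$, by $c\epsilon|\Omega|^{1/p}$. ∎

For a cutoff function on a ball of radius $R$, the bound is $cR^{\nu/p-1}$. It tends to zero when $\nu<p$. This is how the dimension enters.

### B. From Balls to the Whole Graph

Define
$$\omega(R)=\sup\{\|[\varphi,W]\|:\ |\varphi|\le1,\ \varphi\text{ is }1/R\text{-Lipschitz}\}.$$

*Lemma 2:* If $\nu<p$, then $\omega(R)\le cR^{-\gamma}$ for some $\gamma>0$ depending only on $p$ and $\nu$.

*Proof:* Choose $\beta>0$ with $\gamma:=1-\nu(1+\beta)^2/p>0$. Since $\omega\le2K$, we may assume that $R$ exceeds a suitable constant. Put $t=R^{1+\beta}$ and $J=\lceil t^\beta\rceil$.

Order the nodes uniformly at random, and independently choose $i$ uniformly in $\{0,\dots,J-1\}$. Assign every node to the first node within distance $(2i+1)t$ of it. This partitions $\mathbb G$ into parts, each contained in a ball of radius $4t^{1+\beta}$.

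If the first node of $\mathbb B(a,(2i+2)t)$ lies in $\mathbb B(a,2it)$, then $\mathbb B(a,t)$ lies in a single part. By the arithmetic–geometric mean inequality, this event has probability
$$\frac1J\sum_{i=0}^{J-1}\frac{|\mathbb B(a,2it)|}{|\mathbb B(a,(2i+2)t)|}\ \ge\ |\mathbb B(a,2Jt)|^{-1/J}\ \ge\ \frac12$$
for large $R$.

Give the parts $Q$ independent random signs $s_Q$, and set
$$g(a)=s_Q\min\{1,\operatorname{dis}(a,\mathbb G\setminus Q)/t\},\qquad a\in Q.$$
Then $|g|\le1$, $g$ is $2/t$-Lipschitz, and $\mathbb E\,g(a)^2\ge1/2$ for every $a$.

Let $\varphi$ be as in the definition of $\omega(R)$, and put $T=[\varphi,W]$. We use the identity
$$\mathbb E(g^2)\,T=\mathbb E(gTg)+\mathbb E(g[g,T]).$$
Averaging over the signs removes the blocks of $gTg$ between different parts. Also $[g,T]=[\varphi,[g,W]]$ has norm at most $4\omega(t)$. Therefore
$$\|T\|\le2\max_Q\|1_QT1_Q\|+8\omega(t),$$
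where the maximum is over all parts that can occur.

With $\psi=(1-\operatorname{dis}(\cdot,Q)/R)_+$ we have $1_QT1_Q=1_Q[\varphi\psi,W]1_Q$. The function $\varphi\psi$ is $2/R$-Lipschitz and is supported in a ball of radius $5t^{1+\beta}$. Lemma 1 now gives
$$\omega(R)\le cR^{-\gamma}+8\,\omega(R^{1+\beta}).$$

Iterate this inequality along $R_j=R^{(1+\beta)^j}$. By Lemma 1 with $\Omega=\mathbb G$, the remainder satisfies $8^j\omega(R_j)\le c\,8^j|\mathbb G|^{1/p}/R_j\to0$. Since $R_j\ge R^{1+j\beta}$,
$$\omega(R)\le cR^{-\gamma}\sum_{j\ge0}(8R^{-\gamma\beta})^j.$$
The sum is at most two for large $R$. ∎

### C. From Approximate Locality to Exponential Decay

Let $\theta:\mathbb G\to\mathbb Z$ be 1-Lipschitz. Write $T=\sum_kT_k$, where $T_k$ retains the blocks $(a,b)$ with $\theta(a)-\theta(b)=k$. These components are orthogonal for $\langle\cdot,\cdot\rangle$. We say that $T$ has *degree at most $R$* if $T_k=0$ for $|k|>R$. Degree bounds add under multiplication, and the data have degree at most $m$.

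For an integer $R\ge1$, the Fejér mean $\mathcal F_RT=\sum_k(1-|k|/R)_+T_k$ is the average of $e^{ix\theta}Te^{-ix\theta}$ against the Fejér kernel on $[-\pi,\pi]$. Put $\mathcal V_R=2\mathcal F_{2R}-\mathcal F_R$. Its multiplier lies in $[0,1]$, equals one for $|k|\le R$, and vanishes for $|k|\ge2R$. Hence
$$\|\mathcal V_RT\|\le3\|T\|,\qquad\|T-\mathcal V_RT\|_2\le\tau_R(T):=\Big(\sum_{|k|>R}\|T_k\|_2^2\Big)^{1/2}.\tag{5}$$

The next lemma holds for every growth exponent.

*Lemma 3:* There is $\eta>0$, depending only on $m,K,V,\nu$, with the following property. Suppose that for some integer $R_0\ge m$,
$$\|W-\mathcal V_RW\|\le\eta\qquad\text{for all }\theta\text{ and all }R\ge R_0.\tag{6}$$
Then there are $\alpha,c'>0$, depending only on $m,K,V,\nu,R_0$, such that
$$\|W_{ab}\|\le c'(1+\operatorname{dis}(a,b))^{-\nu-3}e^{-\alpha\operatorname{dis}(a,b)}.$$

*Proof:* Write (3) as $\mathcal Q(W)=0$, where
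$$\mathcal Q(X\oplus Z)=\big(L_0^\dagger(Z)-D/\mu\big)\oplus\big(L(X)Z-I\big)$$
is a quadratic map on pairs of complex matrices. Its derivative at $W$ is
$$\mathcal J(U\oplus Y)=L_0^\dagger(Y)\oplus\big(L_0(U)Z+SY\big).$$
The equation $\mathcal J(U\oplus Y)=F_1\oplus F_2$ is equivalent to
$$H(U)=L_0^\dagger(ZF_2)-F_1,\qquad Y=Z(F_2-L_0(U)Z).$$
By (4), the $2\to2$ norms of $\mathcal J$ and $\mathcal J^{-1}$ are at most some constant $c_0\ge1$.

Fix a real 1-Lipschitz function $\lambda$, and put $W^x=e^{x\lambda}We^{-x\lambda}$ for $0\le x\le1$. Conjugating each of the data in the same way gives a quadratic map $\mathcal Q^x$ with $\mathcal Q^x(W^x)=0$. The conjugated data are $m$-banded and differ from the original data by at most $cx$ in norm.

*Step 1: polynomial decay.* We claim that for a suitable $\eta\le1$,
$$x\le\eta\ \text{ and }\ \|W^x-W\|\le\eta\quad\Longrightarrow\quad\|W^x_{ab}\|\le c'(1+\operatorname{dis}(a,b))^{-\nu-3}.\tag{7}$$

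Fix $\theta$ and $R\ge R_0$. Put $\widehat W=\mathcal V_RW^x$, $E=W^x-\widehat W$ and $\tau_R=\tau_R(W^x)$. By (5) and (6),
$$\|\widehat W-W\|\le4\eta,\qquad\|E\|\le5\eta,\qquad\|E\|_2\le\tau_R.$$
Let $\widehat{\mathcal J}$ be the derivative of $\mathcal Q^x$ at $\widehat W$. Then $\|\widehat{\mathcal J}-\mathcal J\|_{2\to2}\le c\eta$. For small $\eta$, both $\widehat{\mathcal J}$ and its inverse therefore have norm at most $2c_0$.

Since $\mathcal Q^x$ is quadratic,
$$0=F+\widehat{\mathcal J}E+G,\qquad F=\mathcal Q^x(\widehat W),\qquad\|G\|_2\le c\|E\|\,\|E\|_2\le c\eta\tau_R.$$
In particular $\|F\|_2\le c\tau_R$, and
$$W^x=\widehat W-\widehat{\mathcal J}^{-1}F-\widehat{\mathcal J}^{-1}G.\tag{8}$$

The operator $\widehat W$ has degree at most $2R$, and $F$ has degree at most $6R$. The map $\widehat{\mathcal J}$ shifts the index $k$ by at most $4R$, and by orthogonality so does its adjoint. With $\xi=(2c_0)^{-2}$ we have
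$$\widehat{\mathcal J}^{-1}F=\xi\sum_{j\ge0}\big(\mathrm{id}-\xi\widehat{\mathcal J}^\dagger\widehat{\mathcal J}\big)^j\widehat{\mathcal J}^\dagger F,\qquad\|\mathrm{id}-\xi\widehat{\mathcal J}^\dagger\widehat{\mathcal J}\|_{2\to2}\le1-\xi^2.$$
The first $J$ terms have degree at most $10JR$. Thus (8) yields
$$\tau_{10JR}\le c\big((1-\xi^2)^J+\eta\big)\tau_R,$$
where $c$ does not depend on $J$, $\eta$, $R$ or $R_0$.

Let $s=3\nu/2+3$. Choose first $J$ and then $\eta$ so that the factor on the right is at most $(10J)^{-s}$. Iteration and the monotonicity of $\tau_R$ give
$$\tau_R\le(10JR_0/R)^s\,\tau_{R_0}\qquad(R\ge R_0).$$

Given $a,b$ with $\rho=\operatorname{dis}(a,b)>R_0$, take $\theta=\min\{\operatorname{dis}(a,\cdot),\rho\}$. Every block with $k\ne0$ has its row or its column in $\mathbb B(a,\rho)$. Therefore
$$\tau_{R_0}^2\le4m\,|\mathbb B(a,\rho)|\,\|W^x\|^2\le c\rho^\nu.$$
Since $\|W^x_{ab}\|\le\tau_{\rho-1}$, claim (7) follows. For $\rho\le R_0$ it holds after enlarging $c'$.

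*Step 2: continuation in $x$.* Suppose the hypotheses of (7) hold at $x$. They also hold at $0$. Using $|e^y-1|\le|y|\max\{1,e^y\}$, we obtain, with $\rho=\operatorname{dis}(a,b)$,
$$\|W^x_{ab}-W_{ab}\|\le x\rho\max\{\|W_{ab}\|,\|W^x_{ab}\|\}\le c'x(1+\rho)^{-\nu-2}.$$
The growth bound and the Schur test give $\|W^x-W\|\le c''x$, with $c''$ independent of $\lambda$.

Put $\alpha=\min\{\eta,\eta/(2c'')\}$. On $[0,\alpha]$, the continuous function $x\mapsto\|W^x-W\|$ starts at zero and takes no value in $(\eta/2,\eta]$. It therefore stays at most $\eta/2$, and (7) applies at $x=\alpha$. Finally, take $\lambda=\operatorname{dis}(\cdot,b)$, so that $W^\alpha_{ab}=e^{\alpha\operatorname{dis}(a,b)}W_{ab}$. ∎

## V. FORMULATION OF ROBUST AND SOFT-CONSTRAINED PROBLEMS

Consider the network $\psi(t+1)=\mathcal A(t)\psi(t)+\mathcal B(t)u(t)$. Suppose that $(\mathcal A(t),\mathcal B(t))$ varies in the convex hull of a fixed number of bounded banded pairs $(\mathcal A_i,\mathcal B_i)$. The standard synthesis conditions, which also underlie robust receding horizon control [12], can be normalized as
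$$Q\succeq0,\quad I-Q\succeq0,\quad\begin{bmatrix}I&Y^*\\Y&I\end{bmatrix}\succeq0,\quad\begin{bmatrix}Q&(\mathcal A_iQ+\mathcal B_iY)^*\\\mathcal A_iQ+\mathcal B_iY&Q\end{bmatrix}\succeq0.\tag{9}$$
If the last family of inequalities holds strictly, the gain $YQ^{-1}$ is stabilizing, with Lyapunov function $\psi^*Q^{-1}\psi$. With any bounded banded cost, (9) is a local program. Only the bound on $Z$ in Definition 2 needs to be checked.

That bound is also automatic when constraints are softened. For a local program and a penalty $P>0$, consider
$$\inf\ \operatorname{tr}(DX)+P\operatorname{tr}Y\quad\text{subject to}\quad L(X)+Y\succeq0,\ \ Y\succeq0,\ \ I\pm X\succeq0.\tag{10}$$

*Lemma 4:* For every $\mu>0$, problem (10) has a central point. It is $K$-regular, with $K$ depending only on $m,P,\mu$.

*Proof:* The problem is strictly feasible and its barrier objective has compact sublevel sets, so a minimizer exists. Put $Z=(L(X)+Y)^{-1}$. Stationarity reads
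$$Z+Y^{-1}=(P/\mu)I,\qquad(I-X)^{-1}-(I+X)^{-1}=L_0^\dagger(Z)-D/\mu.$$
The first equation bounds $Z$ and $Y^{-1}$. The second then keeps the spectrum of $X$ away from $\pm1$.

Let $y=\|Y\|$. A top eigenvector of $Y$ is also an eigenvector of $Z$. If $y>\|L(X)\|$, the first equation therefore gives $P/\mu\le2/(y-\|L(X)\|)$. Hence $y\le\|L(X)\|+2\mu/P$. The last condition of Definition 2 holds because $X$ and $Y$ appear in constraint blocks of their own. ∎

## VI. ANALYSIS OF LARGE-SCALE SEMIDEFINITE PROGRAMS

*Theorem 1:* For all $m$ and $K$ there is $p>2$ with the following property. For every $V$ and every $\nu<p$, in particular for $\nu=2$, there are $\alpha,c>0$ such that each $K$-regular central point of a local program of size $m$, on any finite graph of growth $(V,\nu)$, satisfies
$$\max_a\sum_b\big(\|X_{ab}\|+\|Z_{ab}\|\big)\,e^{\alpha\operatorname{dis}(a,b)}\le c.\tag{11}$$
The constants depend only on $m,K,V,\nu$.

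*Proof:* Take $p$ from Lemma 1. For 1-Lipschitz $\theta$ and real $x$, the function $e^{ix\theta}$ is $|x|$-Lipschitz. Lemma 2 gives
$$\|e^{ix\theta}We^{-ix\theta}-W\|\le c|x|^\gamma.$$
The Fejér kernels form an approximate identity. Hence $\|W-\mathcal V_RW\|\to0$ as $R\to\infty$, at a rate depending only on $m,K,V,\nu$. Thus (6) holds with a constant $R_0$. Apply Lemma 3 and sum over $b$. ∎

*Corollary 1:* Consider local programs of size $m$ on graphs of growth $(V,2)$.

(a) There is $r_0=r_0(m,K,V)$ such that, for every $K$-regular central point and all $r\ge r_0$,
$$\|X-X^{[r]}\|\le ce^{-\alpha r},\qquad L(X^{[r]})\succeq I/(2K).$$
The truncated point has the same cost as $X$. This cost exceeds the infimum of (2) by at most $\mu m$ per node.

(b) At a $K$-regular central point of (9), the gain $YQ^{-1}$ decays exponentially. Beyond a radius independent of $|\mathbb G|$, its truncations are robustly stabilizing.

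(c) Every central point of (10) satisfies (11), with constants depending only on $m,P,\mu,V$. No regularity assumption is needed.

*Proof:* For (a), use (1), (11) and $L(X)\succeq I/K$. The cost is unchanged for $r\ge m$ because $D$ is $m$-banded. For any feasible $X'$, (3) gives
$$\operatorname{tr}D(X'-X)=\mu\operatorname{tr}Z\big(L(X')-L(X)\big)\ge-\mu m|\mathbb G|.$$

For (b), $Y$ is a block of $X$ and $Q^{-1}$ is a block of $Z$. Exponentially weighted row and column sums are submultiplicative, so $F=YQ^{-1}$ decays exponentially. Replacing $Y$ by $F^{[r]}Q$ changes (9) by at most $ce^{-\alpha r}$, which is below the margin $1/K$ for large $r$.

Part (c) follows from Lemma 4. ∎

The second main result shows that, among lattices, the dimension in Theorem 1 cannot be increased.

*Theorem 2:* There are absolute constants $m$, $K$ and $\delta>0$ with the following property. For arbitrarily large $N$, there is a local program of size $m$ on $\{0,\dots,N\}^3\subset\mathbb Z^3$, with real data and $D=0$, whose analytic center $X$ is $K$-regular and satisfies, for $r=\delta N$:

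(a) $\|X\|=1$, and $\|X-T\|\ge1$ for every $r$-banded $T$;

(b) the truncation $X^{[r]}$ is infeasible.

*Proof:* The construction is given in the Appendix. ∎

By (1), $\|X\|_\chi\ge\chi(\delta N)$. These centers are therefore unbounded in every spatial decay norm with an unbounded weight. Giving dimension zero to additional nodes transfers the example to every $\mathbb Z^d$ with $d\ge3$.

The example transmits couplings from one length scale to the next. A semidefinite block can turn a chain of about $n$ short couplings into one long coupling, at a loss of order $n^2$ in the force that is transmitted. Averaging over a cube of side $n$ gains a factor $n^d$. When $d>2$ the gain prevails, and the process continues up to the size of the network.

## VII. CONCLUSIONS

For well-conditioned central points of local programs, the locality suggested in [1] holds on all graphs of at most quadratic growth and fails on lattices of dimension three and higher. Good conditioning and local data suffice for locality in linear systems and in graph-structured nonlinear programs, but they do not suffice in semidefinite programming.

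The constants have not been optimized, and the size $m$ in Theorem 2 is very large. That theorem concerns the center and its truncation, and does not exclude other feasible points that are banded. We have not determined whether, for hard constraints in two dimensions, uniform strict feasibility can replace the bound on $Z$.

## VIII. APPENDIX: PROOF OF THEOREM 2

Fix $n=2^{11}$. Let $h\ge2$ and $N=2n^h$. All constants below are independent of $h$.

### A. A Tree inside the Lattice

Consider the dyadic subcubes of $[0,N]^3$ with side $2^i$, $i\ge1$. Their centers are lattice sites. Join the center of each proper subcube to the center of its parent by a lattice path of length $3\cdot2^{i-1}$, adjusting the three coordinates in turn. Treat different paths as disjoint except at the cube centers that they join. This defines a rooted tree $\mathbb T$ whose vertices are located at lattice sites.

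Each site carries at most 48 vertices of $\mathbb T$. Indeed, along a path leaving a cube of side $2^i$, some coordinate always has 2-adic valuation $i-1$ or $i$. A given site is thus used by at most six values of $i$, and for each of them by at most eight paths. We may therefore regard $\ell_2(\mathbb T)$ as a space over the lattice with bounded node dimensions.

Measure height in $\mathbb T$ from the leaves. The center of a cube of side $2^i$ has height $3(2^{i-1}-1)$, and vertices of equal height have equally many children.

A *cell of level $k$*, for $0\le k<h$, is a dyadic cube of side $2n^k$. Its center has height $3(n^k-1)\ge k$. For such a cell $u$, let $\phi_u$ be the normalized indicator of the vertices of height $k$ in the subtree rooted at its center. The vectors $\phi_u$ have pairwise disjoint supports, and the support of $\phi_u$ is located inside $u$.

Let $M$ map the indicator of each vertex to the normalized indicator of its children, and map leaves to zero. It is a 1-banded partial isometry. It annihilates $\phi_u$ at level zero. For a cell $U$ of positive level,
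$$M\phi_U=n^{-3/2}\sum_{u\subset U}\phi_u,\qquad M^*M\phi_U=\phi_U,\tag{12}$$
where the sum is over the $n^3$ subcells of the next lower level.

### B. Routes

A *bond* is a pair $b=(U,U+e)$ of face-adjacent cells of the same level, where $e$ is a positive coordinate direction. It is *upper* if its level is positive.

A *type* is a triple $g=(e,t,t')$ with $t,t'\in\{0,\dots,n-1\}^3$. For a type $g$ and an upper bond $b=(U,U+e)$, define a route $u_0,\dots,u_\ell$ through subcells. It starts at position $t$ of $U$, ends at position $t'$ of $U+e$, and adjusts the three coordinates in turn. If this takes a single step, traverse that step forward, backward and forward again.

Then $2\le\ell\le4n$. The length $\ell$ and the signed directions $f_0,\dots,f_{\ell-1}$ of the steps depend only on $g$. For fixed $g$ and $i$, different bonds $b$ give different cells $u_i=u_i(g,b)$.

Each bond is traversed at most $18n^4$ times in total. To see this, note that its cells lie within at most six bonds of the next level. For each of these, passing through the given bond fixes two of the six coordinates of $(t,t')$. Each route passes at most three times.

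### C. A Scalar Matrix

Put $\kappa=1/(8n)$. For $2\le\ell\le4n$ and $\varepsilon>0$, define the symmetric matrix $\zeta$ by
$$x^{\mathsf T}\zeta x=\sum_{i=0}^{\ell-1}(x_{i+1}-x_i)^2-\kappa(x_\ell-x_0)^2+\frac{\varepsilon}{\ell+1}\sum_{i=0}^\ell x_i^2.$$
Its only nonzero entries below the diagonal are $\zeta_{i+1,i}=-1$ and $\zeta_{\ell0}=\kappa$.

By Cauchy–Schwarz, $\kappa(x_\ell-x_0)^2$ is at most half of the first sum. The first two terms thus define a nonnegative form whose kernel consists of the constant vectors. Hence $\zeta\succ0$, and
$$\sigma:=\zeta^{-1}=\varepsilon^{-1}\mathbf 1\mathbf 1^{\mathsf T}+O(1)\qquad(\varepsilon\to0).$$
Fix $\varepsilon$ so small that, for all these $\ell$,
$$\frac1{2\varepsilon}\le\sigma_{ji}\le\frac2\varepsilon\quad\text{for all }i,j,\qquad\frac\kappa\varepsilon>4n+1.\tag{13}$$

### D. The Program

For every type $g$ and all $0\le i\le j-2\le\ell-2$, introduce an unknown operator $Y^g_{ji}$ on $\ell_2(\mathbb T)$. Write $Y^g=Y^g_{\ell0}$. Let $E^g_i$ be the diagonal projection onto the union, over $b$, of the supports of $\phi_{u_i(g,b)}$.

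For each positive direction $e$, define the affine expression
$$T_e=\sum_{(u,u+e)\text{ of level }0}\phi_{u+e}\phi_u^*\;+\;n^{-3}\sum_{g=(e,t,t')}M^*E^g_\ell\,Y^g\,E^g_0M,\tag{14}$$
and put $T_{-e}=T_e^*$. The first sum is a 2-banded contraction. Also put $Y^g_{i+1,i}=T_{f_i}E^g_i$. These are expressions in the unknowns, not new unknowns.

For each type we impose two constraints. The first is $\Gamma^g\succeq0$, where $\Gamma^g$ is the Hermitian block matrix with
$$\Gamma^g_{ii}=\sigma_{ii}I,\qquad\Gamma^g_{ji}=\sigma_{ji}Y^g_{ji}\quad(j>i).$$
The second is
$$\Delta^g=\begin{bmatrix}I&(Y^g\Theta^g)^*\\Y^g\Theta^g&I\end{bmatrix}\succeq0.$$
Here $\Theta^g$ is diagonal. It equals $\vartheta_{g,b}\in(0,1)$ on the support of $\phi_{u_0(g,b)}$ and vanishes elsewhere. The numbers $\vartheta_{g,b}$ are chosen below.

All levels share the same unknowns. The numbers of unknowns and of terms, and all coefficient norms, are therefore bounded independently of $h$. By Remark 1, this is a local program of bounded size.

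### E. The Analytic Center

Consider the point
$$Y^g_{ji}=\sum_b\phi_{u_j(g,b)}\,\phi_{u_i(g,b)}^*,\tag{15}$$
where $b$ ranges over the upper bonds in the direction of $g$. Each unknown is a nonzero partial isometry.

By (12) and (14), at this point $T_e=\sum\phi_{u+e}\phi_u^*$, with the sum over the bonds of all levels in direction $e$. Hence (15) also holds for $j=i+1$.

For each $b$, consider the $\ell+1$ vectors obtained by placing $\phi_{u_i(g,b)}$ in block $i$. These vectors are orthonormal, also across different $b$. On their span, $\Gamma^g$ acts as $\sigma$. On the orthogonal complement of all these spans, it acts in block $i$ as $\sigma_{ii}$. Thus $\Gamma^g$ is uniformly positive definite, and
$$\big((\Gamma^g)^{-1}\big)_{ji}=\zeta_{ji}Y^g_{ji}\qquad(j>i).$$
It follows that, at (15) and for arbitrary variations of the unknowns,
$$\tfrac12\,d\log\det\Gamma^g=\kappa\sigma_{\ell0}\operatorname{Re}\langle Y^g,dY^g\rangle-\sum_{i=0}^{\ell-1}\sigma_{i+1,i}\operatorname{Re}\langle Y^g_{i+1,i},dT_{f_i}\rangle.\tag{16}$$
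Only variations of the unknowns $Y^g$ occur in (16).

For a bond $b$, let $w_b$ be the sum of the weights $\sigma_{i+1,i}$ over all steps of all routes that traverse $b$. By Part B and (13), $0\le w_b\le36n^4/\varepsilon$. Summed over all types, the second term of (16) equals
$$-\sum_e\ \sum_{b=(U,U+e)}w_b\operatorname{Re}\langle\phi_{U+e}\phi_U^*,dT_e\rangle.$$
Bonds of level zero contribute nothing, because $M\phi_U=0$ there. For an upper bond, (12) gives
$$E^g_\ell M\,\phi_{U+e}\phi_U^*\,M^*E^g_0=n^{-3}\phi_{u_\ell}\phi_{u_0}^*.$$
A direct computation also gives
$$\tfrac12\,d\log\det\Delta^g=-\sum_b\frac{\vartheta_{g,b}^2}{1-\vartheta_{g,b}^2}\operatorname{Re}\langle\phi_{u_\ell}\phi_{u_0}^*,dY^g\rangle.$$

Using (14), half the differential of the total log-determinant is therefore
$$\sum_{g,b}\Big(\kappa\sigma_{\ell0}-n^{-6}w_b-\frac{\vartheta_{g,b}^2}{1-\vartheta_{g,b}^2}\Big)\operatorname{Re}\langle\phi_{u_\ell}\phi_{u_0}^*,dY^g\rangle.\tag{17}$$
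Since $n=2^{11}$,
$$0<\frac1{16n\varepsilon}-\frac{36}{n^2\varepsilon}\le\kappa\sigma_{\ell0}-n^{-6}w_b\le\frac1{4n\varepsilon}.$$
This is the step that needs three dimensions. In two dimensions, the subtracted term would also be of order $1/(n\varepsilon)$.

We can now choose each $\vartheta_{g,b}\in(0,1)$, uniformly bounded away from one, so that its coefficient in (17) vanishes. The point (15) is then strictly feasible and stationary, so it is the analytic center.

All constraint blocks are uniformly positive definite. Every unknown appears as a block of some $\Gamma^g$, multiplied by a number at least $1/(2\varepsilon)$, which gives the last condition of Definition 2. In Remark 1, give each unknown $Y$ its own diagonal block $\left[\begin{smallmatrix}0&Y^*\\Y&0\end{smallmatrix}\right]$. Then $\|X\|=1$, and the center is $K$-regular for an absolute constant $K$.

### F. Failure of Locality

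Let $r=8n^{h-2}$, so that $\delta=4/n^2$. Take a bond $b$ of level $h-1$ in direction $e$, and the type $g=(e,0,(n-1)e)$. The first and last cells of its route are at distance at least $(2n-2)\cdot2n^{h-2}>r$. We have $\phi_{u_\ell}^*Y^g\phi_{u_0}=1$, whereas this matrix element vanishes for every $r$-banded operator. This proves (a).

For (b), evaluate $\Gamma^g$ at $X^{[r]}$ and compress it to the $\ell+1$ vectors attached to $b$ in Part E. Call the resulting matrix $\sigma'$.

Two consecutive cells of the route have a union of diameter $r$. By (14), the entry $\sigma'_{i+1,i}$ depends only on blocks of the unknowns within that union, so truncation does not change it. Thus $\sigma'$ agrees with $\sigma$ on its three central diagonals, while $\sigma'_{\ell0}=0$. By (13),
$$\operatorname{tr}(\zeta\sigma')=\ell+1-2\kappa\sigma_{\ell0}\le4n+1-\kappa/\varepsilon<0.$$
Since $\zeta\succ0$, the matrix $\sigma'$ is not positive semidefinite. Hence $X^{[r]}$ is infeasible. ∎
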